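# Concept Drift Makes Rule Lists Learnable: Polynomial-Time Results for Arbitrary Distributions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Blum (1997) observed that in calendar scheduling the important features stay the same over time, while the outcomes attached to them keep changing. This paper shows that drift of this kind is a computational resource. We consider an unknown list of $s$ rules whose antecedents are conjunctions of any length, a class that contains decision trees and DNF formulas. Examples come from an arbitrary fixed distribution, and the outcomes of the rules may change from day to day in any pattern. Let $M$ be the matrix recording how often each two rules have the same outcome. If its eigenvalues are at least $\lambda$, then two examples per day suffice to learn the rules in time polynomial in the number of features, in $s$, and in $1/\lambda$. If $r$ eigenvalues fall below $\lambda$, the exponent of the running time is $O(r+1)$ for rule lists and $O(\log(r+2))$ for decision trees. Thus $r$ takes the place that the size of the target has in the classical bounds. Under known cryptographic assumptions, polynomial time for rule lists is possible only for bounded $r$, and the bound for trees is nearly optimal.

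**Keywords:** Concept drift, Rule lists, DNF, Decision trees, Specialists

## 1. Introduction

Concept drift is normally counted as a cost. One starts with a class that can be learned when the target stands still, and asks how much is lost when it moves (Blum and Chalasani, 1992; Helmbold and Long, 1994). In this paper we show that drift can make a class efficiently learnable that is believed to be intractable without it.

Our starting point is the study of calendar scheduling by Blum (1997). His version of Winnow keeps a "specialist" for every pair of conditions, and each specialist predicts from the last few outcomes seen when its conditions held. His experiments with pruning suggested that drift in this domain leaves the important features alone and alters only what should be predicted from them. A seminar moves to another room, but the name of the seminar still determines the room.

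That approach has two restrictions. The rules must be short, because listing all antecedents of length $k$ over $n$ conditions takes time about $n^k$. Also, the basic mistake bound assumes that the relevant rules never conflict. For a fixed target, lifting both restrictions means learning DNF formulas under an arbitrary distribution. The known algorithms for $s$ terms take time $n^{O(s)}$ (Blum and Singh, 1990) or $2^{O(n^{1/3}\log n\log s)}$ (Klivans and Servedio, 2004). For decision trees with $s$ leaves the best known bound is $n^{O(\log s)}$ (Ehrenfeucht and Haussler, 1989). Cryptographic assumptions rule out polynomial time for both classes (Daniely and Vardi, 2021; Vardi, 2026), and imply that membership queries do not help for DNF (Angluin and Kharitonov, 1995).

We show that the drift Blum described can remove both restrictions. First, we give a polynomial-time algorithm that finds rules of any length, together with an order that resolves their conflicts, whenever their outcomes vary in a nondegenerate way. Second, we treat every other pattern of drift, with a running time governed by the number of degenerate directions. Finally, we show that this dependence cannot be removed unless the problems for fixed targets are easier than believed.

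### 1.1. Summary

The *agreement matrix* of a drifting rule list has as its $(i,j)$ entry the fraction of days on which rules $i$ and $j$ have the same outcome. Let $r$ be the number of its eigenvalues that lie below $\lambda$. Table 1 gives our running times. The case $r=0$ includes any target whose outcomes are subject to slight independent daily changes. It also includes deterministic patterns in which half of the rules change at once.

*Table 1.* Running times under an arbitrary distribution, for $n$ literals and $s$ rules. Factors polynomial in $s$, $1/\lambda$ and the accuracy and confidence parameters are omitted.

| Target | Fixed (classical) | Drifting, any $r$ | Drifting, $r=0$ |
|---|---|---|---|
| Rule list (includes DNF) | $n^{O(s)}$ | $(ns)^{O(r+1)}$ | $n^{O(1)}$ |
| Decision tree | $n^{O(\log s)}$ | $n^{O(\log(r+2))}$ | $n^{O(1)}$ |

Earlier efficient algorithms that learn such classes without queries rely on the form of the example distribution. They assume a random walk on the cube (Bshouty et al., 2005), a perturbed product distribution (Kalai et al., 2009), or, for juntas, a perturbed Markov random field (Chandrasekaran and Klivans, 2025). We make no assumption of this kind.

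The days can also be viewed as related learning tasks. Our eigenvalue condition is then a form of the *task diversity* that Tripuraneni et al. (2020) use to bound sample sizes. Algorithmic work on related tasks has likewise aimed mainly at saving examples (Balcan et al., 2015; Bairaktari et al., 2023). Here the saving is in time, and it is superpolynomial.

Several of our tools are borrowed. Kong et al. (2020) estimate a shared subspace from as few as two examples per task, in linear regression. Improving a predictor until its error is uncorrelated with a family of tests is the method of multicalibration (Hébert-Johnson et al., 2018), and our tests are the degree-two tests of Gopalan et al. (2022). The recursion for $r>0$ is modeled on that of Ehrenfeucht and Haussler (1989). The main new step is Lemma 1. It shows that these tests force a predictor to have learned an entire rule list, with no compounding of errors along the list, even when the rules are seen only through an unknown linear mixture.

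## 2. The learning problem

An *example* is a vector of Boolean features, drawn from a fixed unknown distribution $D$. We ignore examples outside the support of $D$. A *literal* is a feature or its negation, and $n$ is the number of literals.

The target has $s$ rules, with antecedents $T_1,\dots,T_s$. Each antecedent is a conjunction of literals, and every example satisfies at least one of them. Let $c(x)$ be the index of the first antecedent that $x$ satisfies. The *cell* of rule $i$ is the set of examples with $c(x)=i$. A decision tree is such a list, with one rule per leaf. So is a DNF formula, with one rule per term followed by a default rule.

The antecedents and their order are fixed, but the outcomes are not. A *table* $\theta=(\theta_1,\dots,\theta_s)$ assigns an outcome to each rule. The learner receives independent *pairs*. To produce a pair, we draw a table $\theta$ from an unknown distribution $P$, and independently draw two examples $x,x'$ from $D$. The learner sees $x$ and $x'$ with their outcomes $\theta_{c(x)}$ and $\theta_{c(x')}$. It is not told which rules fired.

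Let $z$ be 1 if the two outcomes are equal and 0 otherwise. The agreement matrix is given by $M_{ij}=\Pr[\theta_i=\theta_j]$, so that

$$E[z\mid x,x']=M_{c(x),c(x')}. \tag{1}$$

Throughout, $0<\lambda\le 1$. The learner is given $\lambda$ and upper bounds on $s$ and $r$. Three comments on this model are in order.

1. The drift need not be random. Suppose an adversary fixes the tables for $L$ days in advance, and at least two examples arrive each day. Let $P$ be uniform over those days. An algorithm that needs $Q$ pairs can read them from $Q$ distinct days chosen at random. If $L\ge Q^2/\delta$, the result is within variation distance $\delta$ of $Q$ independent pairs.

2. Features and outcomes may be strings. When features are written in binary, a condition (feature = value) is a conjunction of literals. Outcomes are used only through the bit $z$, so their possible values need not be known.

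3. Our first algorithm uses only Equation 1, with $M$ symmetric. It therefore also applies when each rule produces its outcome at random, or when the table changes between the two examples. In the latter case we make $M$ symmetric by presenting the two examples in random order.

## 3. Description of the algorithms

### 3.1. Grow-and-Prune: finding the rules

Suppose all eigenvalues of $M$ are at least $\lambda$. Write $M=A^\top A$, where $A$ is an $s\times s$ matrix with columns $a_1,\dots,a_s$. We call $f(x)=a_{c(x)}$ an *embedding* of the target. It satisfies $\|f(x)\|\le1$ and $E[z\mid x,x']=f(x)\cdot f(x')$. If $f$ is an embedding, then so is $Of$ for every orthogonal matrix $O$.

The algorithm tries to approximate some embedding, although it never sees a value of one. It maintains a function $H$ from examples to the unit ball of $\mathbb R^s$, initially zero. It repeats the following round, each time with fresh pairs.

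*Grow.* Let $G(x)$ be the concatenation of the vectors $b(x)\,(1,H(x))$, where $b$ ranges over the literals and the constant 1. Then $G$ has $m=(n+1)(s+1)$ coordinates, and $\|G(x)\|^2\le4n$.

*Measure.* Compute symmetric empirical estimates $\hat\Gamma$ and $\hat C$ of
$$\Gamma=E[G(x)G(x)^\top]\qquad\text{and}\qquad C=E[z\,G(x)G(x')^\top].$$
Let $C'$ be a positive semidefinite matrix of rank at most $s$ nearest to $\hat C$ in the Frobenius norm $\|\cdot\|_F$. Factor it as $C'=\hat N^\top\hat N$, where $\hat N$ is $s\times m$.

*Prune.* Among $s\times m$ matrices $B$ with $\|B\|_F\le2\sqrt s$, minimize the convex function
$$\operatorname{tr}(B\hat\Gamma B^\top)-2\operatorname{tr}(B\hat N^\top). \tag{2}$$
The new $H(x)$ is the point of the unit ball nearest to $BG(x)$.

Each round lets the predictor use one more literal in a product, and then cuts it back to $s$ coordinates. This is how long antecedents are reached without being listed.

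After the last round the algorithm draws a fresh sample. It puts two examples in the same group if their values of $H$ are within distance $\sqrt\lambda/2$. For each group, it forms the conjunction of all literals that are true on the whole group. It orders these conjunctions greedily, as in Rivest (1987): it picks a group whose conjunction is false on all examples of the other remaining groups, outputs that conjunction, removes the group, and repeats. A catch-all rule ends the list. If the grouping is not a partition into at most $s$ groups, or if the ordering gets stuck, only the catch-all rule is returned.

### 3.2. Peel: handling degenerate drift

When $M$ is singular, the cells may not be identifiable. For instance, two rules may always have had the same outcome. We then ask for a list that predicts well under the tables that do occur. For a set $S$ of examples, define
$$\operatorname{loss}(S)=\frac{\Pr[x\in S,\ x'\in S,\ z=0]}{D(S)},$$
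or zero if $D(S)=0$. Note that $\operatorname{loss}(S)\le D(S)$. The loss of a list is the sum of the losses of its cells. This is the error rate obtained when each rule, like a specialist with a memory of one, repeats the outcome of another example from its cell under the same table.

The loss of a list can be estimated in time polynomial in its length and the inverse accuracy. To do so, ignore the cells of very small estimated probability, and estimate numerator and denominator for the others.

The procedure Peel$(R,d)$ takes a conjunction $R$ and a depth $d$, and returns a list whose cells partition $R$. It has parameters $\lambda_0$ and $\epsilon_0$, and we set $\epsilon_d=(3n+1)^d\epsilon_0$.

If $d=0$, it estimates $D(R)$ to within $\epsilon_0/4$. If the estimate is at most $\epsilon_0/2$, it returns the single rule $R$. Otherwise it runs Grow-and-Prune, with eigenvalue bound $\lambda_0$ and accuracy $\epsilon_0/2$, on the pairs that have both examples in $R$. It conjoins $R$ to each resulting rule.

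If $d>0$, it makes repeated passes over the literals not yet accepted. For each such literal $\ell$, it calls Peel$(R\wedge\ell,d-1)$ and estimates the loss of the result to within $\epsilon_{d-1}$. If the estimate is at most $2\epsilon_{d-1}$, it *accepts* $\ell$: it appends the result to its output and replaces $R$ by $R\wedge\neg\ell$. When a whole pass accepts nothing, it appends Peel$(R,d-1)$ and returns.

## 4. Interpreting the agreement matrix

For any vector $v$,
$$v^\top Mv=E_\theta\sum_y\Big(\sum_{i:\,\theta_i=y}v_i\Big)^2. \tag{3}$$
So $M$ is positive semidefinite. It is nonsingular exactly when the sets of rules that share an outcome, taken over all tables that occur, have indicator vectors spanning $\mathbb R^s$. Here are some cases.

*No drift.* The matrix has one all-ones block for each outcome. With $\lambda=1$, the value of $r$ is $s$ minus the number of distinct outcomes.

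*One change at a time.* Suppose that for every $i$ there are two tables, each of probability at least $p$, that differ only in rule $i$. Then Equation 3 gives $v^\top Mv\ge pv_i^2/2$ for every $i$, so $r=0$ with $\lambda=p/(2s)$. This case is easy by other means if the tables last for long, known periods, since subtracting the statistics of two periods isolates one cell.

*Simultaneous changes.* Let the tables be the rows of an $s\times s$ Hadamard matrix. Any two tables differ in half of the rules, so such a subtraction no longer isolates a cell. But $M_{ij}=1/2$ for $i\ne j$, so $r=0$ with $\lambda=1/2$.

*Independent changes.* Suppose the rules draw their outcomes independently, rule $i$ from a probability vector $p_i$. Then $M$ is the Gram matrix of the $p_i$ plus a diagonal matrix with entries $1-\|p_i\|^2$. So $r=0$ with $\lambda=\min_i(1-\|p_i\|^2)$, provided this is positive.

*Fast changes.* In the previous case, suppose that between the two examples each rule keeps its outcome only with probability $q$, and otherwise draws it again. This just multiplies the diagonal term by $q$. Thus the rules can be learned even when their outcomes change much more often than they fire.

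## 5. Theoretical results

### 5.1. Polynomial time for Grow-and-Prune

THEOREM 1 *(Nondegenerate drift) Suppose all eigenvalues of $M$ are at least $\lambda$. For every distribution $D$, Grow-and-Prune runs in time polynomial in $n$, $s$, $1/\lambda$, $1/\epsilon$ and $1/\delta$, and outputs at most $s$ rules followed by a catch-all. With probability at least $1-\delta$, these rules can be matched with distinct rules of the target so that, on all but an $\epsilon$ fraction of $D$, the first output rule to fire on $x$ is the one matched with $c(x)$.*

We may assume that the target has exactly $s$ rules. Otherwise we append rules with empty cells and extend $M$ by an identity block.

The proof rests on the following lemma. It says that if $H$ is far from an embedding, then its error is correlated with the functions produced by the Grow step.

LEMMA 1 *Let $f$ be an embedding, let $H$ be any function into the unit ball, and let $G$ be grown from $H$. Put $e=f-H$ and $\tau=\|E[eG^\top]\|_F$. Then*
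$$E\|e\|^2\le 6s^2\sqrt{ns\tau/\lambda}.$$

Proof: For $J\subseteq\{1,\dots,s\}$, let $\alpha_J=(A^\top)^{-1}\mathbf 1_J$, where $\mathbf 1_J$ is the indicator vector of $J$. Then $\|\alpha_J\|\le\sqrt{s/\lambda}$. Define the real-valued functions
$$f_J=\alpha_J\cdot f,\qquad H_J=\alpha_J\cdot H,\qquad e_J=f_J-H_J .$$
Thus $f_J(x)$ is 1 if $c(x)\in J$ and 0 otherwise.

Let $\kappa=s\tau/\lambda$. If $b$ is a literal or the constant 1, then $E[e\,b]$ and $E[e\,bH^\top]$ are submatrices of $E[eG^\top]$. Hence for all $J$ and $J'$,
$$|E[e_J\,b]|\le\kappa\qquad\text{and}\qquad|E[e_J\,H_{J'}\,b]|\le\kappa. \tag{4}$$
We use the subscripts $i$, $\ge i$ and $>i$ for the corresponding sets of indices.

We first show that $e_i$ is small wherever $T_i$ is false. Let $b$ be the negation of a literal of $T_i$. Where $b=1$ we have $f_i=0$, and so $e_i=-H_i$. By Equation 4,
$$E[e_i^2\,b]=-E[e_iH_i\,b]\le\kappa .$$
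An example in a cell after the $i$th violates at least one literal of $T_i$. Summing over these literals gives $E[e_i^2f_{>i}]\le n\kappa$. By Cauchy–Schwarz, $|E[e_if_{>i}]|\le\sqrt{n\kappa}$.

It follows that the error on rule $i$ is nearly orthogonal to the error on the rest of the list. Using Equation 4 again,
$$|E[e_i\,e_{>i}]|\le|E[e_if_{>i}]|+|E[e_iH_{>i}]|\le\sqrt{n\kappa}+\kappa .$$
Since $e_{\ge i}=e_i+e_{>i}$, we get
$$E[e_i^2]\le E[e_{\ge i}^2]-E[e_{>i}^2]+2(\sqrt{n\kappa}+\kappa).$$

Now sum over $i$. The differences telescope to $E[e_{\ge1}^2]$. Because $f_{\ge1}$ is the constant 1, this quantity equals $E[e_{\ge1}]-E[e_{\ge1}H_{\ge1}]$, which is at most $2\kappa$. So if $\kappa\le1$,
$$\sum_iE[e_i^2]\le2\kappa+2s(\sqrt{n\kappa}+\kappa)\le6s\sqrt{n\kappa}.$$
The vector $(e_1,\dots,e_s)$ is $A^{-1}e$, and the squared operator norm of $A$ is at most $\operatorname{tr}M\le s$. Therefore $E\|e\|^2\le6s^2\sqrt{n\kappa}$. If $\kappa>1$, the same bound holds because $\|e\|\le2$. □

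The vectors $\alpha_J$ appear only in the analysis. The tests in Equation 4 are linear in $H$, so the Grow step supplies all of them without knowing $A$.

The next lemma shows that a round performs a least-squares regression on the unseen embedding. Let $\operatorname{err}(H)$ be the minimum of $E\|f-H\|^2$ over all embeddings $f$.

LEMMA 2 *Let $f$ be an embedding and let $0<\gamma,\delta'<1$. A round can be carried out in time polynomial in $n$, $s$, $1/\gamma$, $\log(1/\delta')$ and the time to evaluate $H$, so that with probability at least $1-\delta'$ the new function $H'$ satisfies*
$$\operatorname{err}(H')\le\min_{\|B\|_F\le2\sqrt s}E\|f-BG\|^2+\gamma/2 .$$

Proof: The coordinates of $G$ lie in $[-1,1]$. By Hoeffding bounds, $O(\xi^{-2}\log(m/\delta'))$ pairs give all entries of $\Gamma$ and $C$ to within $\xi$, with probability at least $1-\delta'$. Assume that this happens.

Let $N=E[fG^\top]$. Since $x$ and $x'$ are independent, Equation 1 gives $C=N^\top N$. So $C$ is positive semidefinite of rank at most $s$, and therefore $\|C'-C\|_F\le2\|\hat C-C\|_F\le2m\xi$.

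Write $\|\cdot\|_*$ for the sum of the singular values. The matrices $\hat NN^\top$ and $C'^{1/2}C^{1/2}$ have the same nonzero singular values, so $\|\hat NN^\top\|_*\ge\operatorname{tr}(C'^{1/2}C^{1/2})$. Minimizing over orthogonal $O$, we get
$$\min_O\|\hat N-ON\|_F^2=\operatorname{tr}C'+\operatorname{tr}C-2\|\hat NN^\top\|_*\le\|C'^{1/2}-C^{1/2}\|_F^2 .$$
The inequality of Powers and Størmer (1970) states that $\|U^{1/2}-V^{1/2}\|_F^2\le\|U-V\|_*$ for positive semidefinite $U$ and $V$. So some orthogonal $O$ has $\|\hat N-ON\|_F^2\le2m^{3/2}\xi$.

For this $O$,
$$E\|Of-BG\|^2=E\|f\|^2+\operatorname{tr}(B\Gamma B^\top)-2\operatorname{tr}(B(ON)^\top).$$
When $\|B\|_F\le2\sqrt s$, the last two terms together differ from the objective (2) by at most $4sm\xi+4\sqrt{2sm^{3/2}\xi}$. Choose an inverse polynomial $\xi$ that makes this at most $\gamma/8$, and minimize (2) to within $\gamma/4$. The resulting $B$ minimizes $E\|Of-BG\|^2$ to within $\gamma/2$.

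That minimum is the same for $Of$ as for $f$, since multiplying $B$ by $O$ preserves its norm. Finally, moving $BG(x)$ to the nearest point of the unit ball cannot increase its distance from $Of(x)$, and $Of$ is an embedding. □

Proof of Theorem 1: Set
$$m_0=\Big\lceil\frac{s(n+1+\ln s)+\ln(3/\delta)}{\epsilon}\Big\rceil,\qquad\eta=\frac{\lambda\delta}{96m_0},\qquad\gamma=\frac1{4n}\Big(\frac{\lambda\eta^2}{36ns^5}\Big)^2 .$$
Run $\lceil2/\gamma\rceil$ rounds, with total failure probability at most $\delta/3$ in Lemma 2. Use $m_0$ examples for the final sample. The function $H$ is evaluated by applying the stored matrices in turn, so the total time is polynomial.[1]

Consider one round. Let $f$ attain $\operatorname{err}(H)$, let $e=f-H$, and let $\Delta=E[eG^\top]$, with norm $\tau=\|\Delta\|_F\le4\sqrt n$. Let $B_0$ be the matrix that selects $H$ from $G$, and put $B=B_0+\Delta/(4n)$. Then $\|B\|_F\le\sqrt s+1\le2\sqrt s$, and
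$$E\|f-BG\|^2=\operatorname{err}(H)-\frac{\tau^2}{2n}+\frac{E\|\Delta G\|^2}{16n^2}\le\operatorname{err}(H)-\frac{\tau^2}{4n}.$$
If $\operatorname{err}(H)\ge\eta$, then Lemma 1 gives $\tau^2/(4n)\ge\gamma$, so by Lemma 2 the round lowers the error by at least $\gamma/2$. If $\operatorname{err}(H)<\eta$, then the new error is at most $\eta+\gamma/2\le2\eta$. The error starts at no more than 1. Hence after the last round some embedding $f$ has $E\|f-H\|^2\le2\eta$.

By Markov's inequality, $\|f(x)-H(x)\|>\sqrt\lambda/4$ has probability at most $32\eta/\lambda=\delta/(3m_0)$. So with probability at least $1-\delta/3$ it happens for no example of the final sample. Different cells have $\|a_i-a_j\|^2\ge2\lambda$. Thus two sample values of $H$ are within $\sqrt\lambda/2$ exactly when the examples lie in the same cell, and the groups are correct.

The ordering never gets stuck. Among the remaining groups, take the one whose rule $i$ comes first in the target. Its conjunction contains every literal of $T_i$, so it is false on all the other remaining groups. Whichever valid choices the algorithm makes, the first output rule to fire on a sample point is that of its own group.

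Tag each output rule with the index of its group's cell. The tagged list computes $c(x)$ on the whole sample. There are at most $(s2^{n+1})^s$ tagged lists of at most $s$ conjunctions. By the usual Occam argument (Blumer et al., 1987), the probability that one with error more than $\epsilon$ fits the sample is at most $(s2^{n+1})^s(1-\epsilon)^{m_0}\le\delta/3$. □

Once the rules are known, no further search is needed, and local memories of the kind Blum used will follow any later drift.

COROLLARY 1 *(Tracking) Take a list with the guarantee of Theorem 1. On each example, let the first rule to fire predict the outcome it saw the last time it was used. On $t$ further examples from $D$, during which the rules of the target undergo at most $K$ changes of outcome in total, the expected number of mistakes is at most $s+K+2\epsilon t$.*

Proof: Call an example misplaced if the rule used is not the one matched with $c(x)$. A misplaced example accounts for at most two mistakes: its own, and the next one made with the same rule. Any other mistake is either the first use of a matched rule, or follows a change in that rule's outcome since its previous use. □

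COROLLARY 2 *(DNF) Let $F$ be any DNF formula, written as a list of $s$ rules. Suppose that each day the outcome of each rule is reversed, for that day only, independently with probability $\rho\in(0,1/3]$. From two examples per day, $F$ can be learned under every distribution in time polynomial in $n$, $s$, $1/\rho$, $1/\epsilon$ and $1/\delta$.*

Proof: By Section 4 we may take $\lambda=2\rho(1-\rho)$. Theorem 1 gives at most $s+1$ cells, some labeling of which has error at most $\epsilon/2$ with respect to $F$. Label the cells by majority vote on the first examples of fresh pairs. This minimizes the empirical error over at most $2^{s+1}$ labelings. A labeling with true error $p$ has noisy error $\rho+(1-2\rho)p$, so polynomially many examples give true error at most $\epsilon$. □

With one example per day, this same process is just independent classification noise, and learning is at least as hard as for a fixed DNF formula. The second example is essential.

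### 5.2. Running time for Peel

In this section the pairs are exactly as defined at the start of Section 2, without the extensions in the third comment. So $M=A^\top A$, where the columns of $A$ are unit vectors and $A$ may be singular.

THEOREM 2 *(Arbitrary drift) Suppose $M$ has at most $r$ eigenvalues below $\lambda$. For every distribution $D$, with probability at least $1-\delta$, Peel finds a rule list of loss at most $\epsilon$ in time*
$$(ns)^{O(r+1)}\operatorname{poly}(1/\lambda,1/\epsilon,1/\delta).$$
*If the rules are the leaves of a decision tree, it does so in time*
$$n^{O(\log(r+2))}\operatorname{poly}(s,1/\lambda,1/\epsilon,1/\delta).$$

We need two definitions. For a set $I$ of rules, let $\nu(I,\lambda)$ be the number of eigenvalues below $\lambda$ in the principal submatrix of $M$ on $I$. Equivalently, it is the largest dimension of a space of vectors supported on $I$ in which every nonzero $v$ has $\|Av\|^2<\lambda\|v\|^2$. It can only decrease when $I$ shrinks. For a set $R$ of examples, let $I(R)$ be the set of rules whose cells meet $R$.

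Call $R$ *0-easy* at level $\lambda_0$ if $\nu(I(R),\lambda_0)=0$. Call it *$d$-easy* at that level if there are literals $\ell_1,\dots,\ell_p$, with $p\ge0$, such that all of the sets
$$R\wedge\neg\ell_1\wedge\dots\wedge\neg\ell_{j-1}\wedge\ell_j\quad(1\le j\le p)\qquad\text{and}\qquad R\wedge\neg\ell_1\wedge\dots\wedge\neg\ell_p$$
are $(d-1)$-easy. By induction, every subset of a $d$-easy set is $d$-easy.

LEMMA 3 *If $R$ is $d$-easy at level $\lambda_0$, then with probability at least $1-\delta$, Peel$(R,d)$ returns a list of loss at most $\epsilon_d$ in time $n^{O(d+1)}\operatorname{poly}(s,1/\lambda_0,1/\epsilon_0,1/\delta)$.*

Proof: A call accepts at most $n$ literals and makes at most $(n+1)^2$ recursive calls. Each list has at most $(s+1)(n+1)^d$ rules. Use fresh pairs for every estimate and every run of Grow-and-Prune, and divide $\delta$ among them. We may then assume that all estimates are accurate and that all runs on 0-easy sets succeed. Grow-and-Prune is run only on sets of probability at least $\epsilon_0/4$, so at least an $\epsilon_0^2/16$ fraction of pairs are usable. Its time bound holds whether or not the set is easy. This gives the running time.

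We bound the loss by induction on $d$. Let $d=0$. If the single rule $R$ is returned, its loss is at most $D(R)\le\epsilon_0$. Otherwise, note that conditioning on $x,x'\in R$ replaces $D$ by its restriction to $R$ and does not change $P$. So Theorem 1 applies to the rules in $I(R)$. If an output cell $S$ contains misplaced examples of total probability $\beta$, then $\operatorname{loss}(S)\le2\beta$, because two correctly placed examples in $S$ have the same outcome. The total loss is at most $\epsilon_0$.

Now let $d>0$, and let $\ell_1,\dots,\ell_p$ show that $R$ is $d$-easy. All of these literals are accepted. If not, let $\ell_j$ be the first one that is not. In the last pass, the current set lies inside $R\wedge\neg\ell_1\wedge\dots\wedge\neg\ell_{j-1}$, so its intersection with $\ell_j$ is $(d-1)$-easy. The recursive call then has loss at most $\epsilon_{d-1}$, and $\ell_j$ is accepted, a contradiction.

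Hence the final call is also on a $(d-1)$-easy set. Each accepted literal contributes loss at most $3\epsilon_{d-1}$, and the lists cover disjoint sets. The total is at most $(3n+1)\epsilon_{d-1}=\epsilon_d$. □

It remains to show that a matrix with few small eigenvalues makes the whole space easy. For lists, each level of recursion removes one small eigenvalue. For trees, it removes half of them.

LEMMA 4 *If $\nu(I(R),\lambda)\le r$, then $R$ is $r$-easy at level $\lambda/(100s^2)^r$.*

Proof: We use induction on $r$, the case $r=0$ being the definition. Let $r\ge1$, $I=I(R)$ and $\lambda'=\lambda/(100s^2)$. If $\nu(I,\lambda')<r$, take $p=0$ and apply the induction hypothesis.

Otherwise, write $I_{\le j}=I\cap\{1,\dots,j\}$, and let $j$ be the least index with $\nu(I_{\le j},\lambda')\ge r$. There is a unit vector $v$ supported on $I_{\le j}$ with $\|Av\|<\sqrt{\lambda'}\le1/10$. Since the columns of $A$ are unit vectors, $|v_j|\le1/10+\sum_{i<j}|v_i|$. Also $\sum_i|v_i|\ge1$. So some $i<j$ has $|v_i|\ge1/(4s)$. By the choice of $j$, we have $\nu(I_{\le i},\lambda')<r$.

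We claim that $\nu(I\setminus\{i\},\lambda')<r$ as well. Suppose instead that $U$ is an $r$-dimensional space supported on $I\setminus\{i\}$ in which $\|Au\|\le\sqrt{\lambda'}\|u\|$. Consider a nonzero vector $w=u+tv$ with $u\in U$. Its $i$th coordinate shows that $|t|\le4s\|w\|$, and hence $\|u\|\le(4s+1)\|w\|$. Therefore
$$\|Aw\|\le(8s+1)\sqrt{\lambda'}\,\|w\|<\sqrt\lambda\,\|w\| .$$
The span of $U$ and $v$ has dimension $r+1$, which contradicts $\nu(I,\lambda)\le r$.

Let $\ell_1,\dots,\ell_p$ be the negations of the literals of $T_i$. Where any one of them holds, cell $i$ is absent. Where none holds, $T_i$ is true, so all cells after the $i$th are absent. In both cases the induction hypothesis applies with $r-1$ and $\lambda'$. □

LEMMA 5 *Suppose the target is a decision tree, and the set $I$ of leaves below some node has $\nu(I,\lambda)<2^d$. Then the set of examples reaching that node is $d$-easy at level $\lambda/2^d$.*

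Proof: Again we use induction, and $d=0$ is immediate. For $d\ge1$, call a node of the subtree *heavy* if the set $J$ of leaves below it has $\nu(J,\lambda/2)\ge2^{d-1}$.

Two nodes with disjoint sets of leaves cannot both be heavy. If they were, take vectors $u$ and $v$, not both zero, from the two corresponding spaces. Their supports are disjoint, so
$$\|A(u+v)\|^2\le2\|Au\|^2+2\|Av\|^2<\lambda\|u+v\|^2 .$$
This would give $\nu(I,\lambda)\ge2^d$.

Within the subtree, the parent of a heavy node is heavy. No leaf is heavy, because $M_{ii}=1$. So the heavy nodes form a path from the top, possibly empty. For each node of this path in order, take a literal leading to a child that is not heavy. These literals divide the examples among nodes that are not heavy, and the induction hypothesis applies to each with $d-1$ and $\lambda/2$. □

Proof of Theorem 2: Call Peel on the whole space with $\epsilon_0=\epsilon/(3n+1)^d$. For a rule list, take $d=r$ and $\lambda_0=\lambda/(100s^2)^r$, and apply Lemmas 3 and 4. For a tree, take $d=\lceil\log_2(r+1)\rceil$ and $\lambda_0=\lambda/2^d$, and apply Lemmas 3 and 5. □

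### 5.3. Can the dependence on $r$ be improved?

A fixed Boolean target with $s$ rules is an instance of our problem with $\lambda=1$ and $r\le s-1$. Moreover, a list of small loss gives a good hypothesis for it. If a fraction $p$ of a cell $S$ is positive, then the better constant label on $S$ has error
$$D(S)\min(p,1-p)\le2D(S)p(1-p)=\operatorname{loss}(S).$$
Nearly optimal labels can be found from a sample of size polynomial in the length of the list. So any algorithm with the guarantee of Theorem 2 also learns fixed targets with $r+1$ rules in the PAC model, with polynomial overhead.

Two hardness results now apply. Daniely and Vardi (2021) show that if local pseudorandom generators with polynomial stretch exist, then DNF formulas with $\omega(1)$ terms cannot be learned in polynomial time. Under that assumption, no bound on $r$ that grows with $n$ permits polynomial time for rule lists, whereas by Theorem 2 every constant bound does.

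Vardi (2026) shows that if Learning With Errors in dimension $k$ has no $2^{o(k)}$-time distinguisher, then decision trees with $n$ leaves on $n$ variables cannot be learned in time $n^{o(\log n/(\log\log n)^2)}$. Under that assumption, for $r$ of order $n$, our exponent for trees is optimal to within a factor of $O((\log\log n)^2)$.

## 6. Summary and conclusions

When the antecedents of a rule list stay fixed and the outcomes move, the exponent of the learning time is bounded in terms of the number of directions in which the outcomes fail to vary. If there are none, then rules of any length, with any pattern of conflicts, can be found in polynomial time under any distribution. The learner needs no queries and need not know when the changes occur. It only checks whether two examples from the same day had the same outcome.

These results do not give a faster algorithm for a target that never changes. With few possible outcomes they need a good deal of drift: by Equation 3, if there are $q$ outcomes then $r=0$ requires at least $s/q$ different tables. The polynomials in our bounds are large, and we have run no experiments. It remains open whether far fewer tables suffice for rule lists when the changes are random, and whether the distribution of examples can be allowed to drift as well.

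## Notes

1. We describe the computation over the reals. Each round is a map with polynomially bounded Lipschitz constant, and there are polynomially many rounds, so polynomially many bits of precision suffice to evaluate $H$. The factorization of $\hat C$ and the minimization of (2) are needed only to inverse polynomial accuracy.

## References

Angluin, D. and Kharitonov, M. (1995). When won't membership queries help? *Journal of Computer and System Sciences*, 50(2):336–355.

Bairaktari, K., Blanc, G., Tan, L.-Y., Ullman, J., and Zakynthinou, L. (2023). Multitask learning via shared features: Algorithms and hardness. In *Proceedings of the Conference on Learning Theory*.

Balcan, M.-F., Blum, A., and Vempala, S. (2015). Efficient representations for lifelong learning and autoencoding. In *Proceedings of the Conference on Learning Theory*.

Blum, A. (1997). Empirical support for Winnow and Weighted-Majority algorithms: Results on a calendar scheduling domain. *Machine Learning*, 26(1):5–23.

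Blum, A. and Chalasani, P. (1992). Learning switching concepts. In *Proceedings of the Fifth Annual Workshop on Computational Learning Theory*.

Blum, A. and Singh, M. (1990). Learning functions of $k$ terms. In *Proceedings of the Third Annual Workshop on Computational Learning Theory*.

Blumer, A., Ehrenfeucht, A., Haussler, D., and Warmuth, M. K. (1987). Occam's razor. *Information Processing Letters*, 24(6):377–380.

Bshouty, N., Mossel, E., O'Donnell, R., and Servedio, R. (2005). Learning DNF from random walks. *Journal of Computer and System Sciences*, 71(3):250–265.

Chandrasekaran, G. and Klivans, A. (2025). Learning juntas under Markov random fields. arXiv:2506.00764.

Daniely, A. and Vardi, G. (2021). From local pseudorandom generators to hardness of learning. In *Proceedings of the Conference on Learning Theory*.

Ehrenfeucht, A. and Haussler, D. (1989). Learning decision trees from random examples. *Information and Computation*, 82(3):231–246.

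Gopalan, P., Kim, M. P., Singhal, M., and Zhao, S. (2022). Low-degree multicalibration. In *Proceedings of the Conference on Learning Theory*.

Hébert-Johnson, Ú., Kim, M. P., Reingold, O., and Rothblum, G. (2018). Multicalibration: Calibration for the (computationally-identifiable) masses. In *Proceedings of the International Conference on Machine Learning*.

Helmbold, D. and Long, P. (1994). Tracking drifting concepts by minimizing disagreements. *Machine Learning*, 14(1):27–45.

Kalai, A. T., Samorodnitsky, A., and Teng, S.-H. (2009). Learning and smoothed analysis. In *Proceedings of the 50th IEEE Symposium on Foundations of Computer Science*.

Klivans, A. and Servedio, R. (2004). Learning DNF in time $2^{\tilde O(n^{1/3})}$. *Journal of Computer and System Sciences*, 68(2):303–318.

Kong, W., Somani, R., Song, Z., Kakade, S., and Oh, S. (2020). Meta-learning for mixed linear regression. In *Proceedings of the International Conference on Machine Learning*.

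Powers, R. T. and Størmer, E. (1970). Free states of the canonical anticommutation relations. *Communications in Mathematical Physics*, 16:1–33.

Rivest, R. (1987). Learning decision lists. *Machine Learning*, 2(3):229–246.

Tripuraneni, N., Jordan, M. I., and Jin, C. (2020). On the theory of transfer learning: The importance of task diversity. In *Advances in Neural Information Processing Systems 33*.

Vardi, G. (2026). Hardness of learning juntas and decision trees from subexponential LWE. arXiv:2611.41514.
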